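# The price of an imperfect marker: minimax limits of superefficient hazard forecasting

Claude

*Autonomous unpublished manuscript*

## Summary

Bagkavos et al. (2025) estimate a future conditional hazard at the parametric rate when the hazard is a function of the current value of a marker. We determine what is possible when this holds only up to an error of size $\epsilon$, which may depend on time, history and unobserved covariates. The marker is scalar, continuous and continuously observed. The target is the future hazard given a fixed marker level, pooled over landmark times, and the loss is squared error integrated over horizons.

For every stationary marker with a nonzero local time, the parametric rate is lost once $n\epsilon^2\to\infty$, whatever finite smoothness the error has. Suppose next that the mean square of the Fourier transform of the local time decays with exponent $D\in(0,1)$, and that the error has smoothness $\beta\in[0,1/2]$ in time. Under boundedness, positivity and density conditions, the minimax risk is then of exact order
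$$n^{-1}(1+n\epsilon^2)^{(1-D)/(1+2\beta)}.$$
One estimator attains this order without knowledge of $\epsilon$, $\beta$ or $D$. In particular, it has risk $O(n^{-D})$ when the intensity is merely bounded.

*Some key words:* Counting process; Dynamic prediction; Local time; Minimax lower bound; Model misspecification.

## 1. Introduction

A marker $X$ is of high quality if the hazard at time $u$ equals $\alpha\{X(u)\}$ for some function $\alpha$. Nielsen (1999, 2000) found that this permits root-$n$ estimation of hazards in a nonparametric model; see also Mammen & Nielsen (2007). Bagkavos et al. (2025) proved a functional central limit theorem for the hazard $t$ time units after the marker was at level $x$. They assume high quality, their [A1], and a time-homogeneous Markov property, their [A2]. No real marker satisfies [A1] exactly, and they use simulations to argue that mild violations do little harm.

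This paper asks how far [A1] can be relaxed by any estimator. For violations of size $\epsilon$ and a Brownian marker, the best possible root mean integrated squared error is of order
$$n^{-1/2}+\epsilon^{1/2}n^{-1/4}.$$
Superefficiency therefore tolerates violations of order $n^{-1/2}$ and no larger. The lower bound holds in a design where [A2] is exactly true. Beyond this threshold, the two-step forecast of Bagkavos et al. (2025) can aim at a curve that is wrong by order $\epsilon$, whereas the optimal error is the geometric mean of $\epsilon$ and $n^{-1/2}$.

The error still vanishes when $\epsilon$ is fixed. A hazard curve can thus be estimated at a polynomial rate with no smoothness assumption on the intensity. The reason is that a rough marker visits $x$ at irregular times, and averaging over these visits smooths any bounded intensity. For fractional Brownian markers with Hurst index $H$, the minimax risk is of order $n^{-(1-H)}$, and the exponent is the dimension of the set of visits. For stationary markers with a nonzero local time and finitely many visits on average, no uniformly consistent estimator exists over this class of intensities.

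Several ingredients have earlier sources. Parametric rates caused by local time appear in Castellana & Leadbetter (1986) and Kutoyants (2004). Pooling over landmark times is used by Van Houwelingen (2007). Fourier decay on Gaussian level sets goes back to Kahane (1985); see also Fouché & Mukeru (2013) and, for the use of Itô calculus in such estimates, Fraser & Sahlsten (2018). Our smoothing lemma is in the spirit of velocity averaging (Golse et al., 1988) and averaging along irregular paths (Catellier & Gubinelli, 2016; Galeati & Gubinelli, 2020). The estimator corrects a structured fit, as in Hjort & Glad (1995), through a simple form of linear aggregation (Nemirovski, 2000). The lower bound uses Assouad's method (Tsybakov, 2009). We know of no earlier minimax bound, upper or lower, for forecasting from an approximately high-quality marker.

Section 2 gives the model and the estimator, and Section 3 the main theorems. Sections 4 and 5 treat confidence bands and examples. All proofs are in the supplementary material.

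## 2. Model formulation

We observe $n$ independent copies of the following individual. The marker $X$ is a continuous process on $[0,T]$ with values in $[0,1]$. The individual leaves the study at a stopping time $Y\le T$, and $Z(u)=1(0\le u\le Y)$. The counting process $N$ jumps at $Y$ if the exit is a death, and has no other jump. It has intensity $\lambda$ with respect to a filtration to which $X$ is adapted and which may contain unobserved information. The data are $Y$, $N$ and the path of $X$ on $[0,Y]$. We put $\lambda=0$ outside $[0,T]$.

Fix $x\in(0,1)$ and $0<\delta<T/2$. The horizons form the interval $\mathcal T=[\delta,T-\delta]$, of length $\tau$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal T)$. For a process $w$, let $\|w\|_*^2=E\int_{\mathbb R}w(u)^2\,du$.

Let $L_b(ds)=(2b)^{-1}1\{|X(s)-x|\le b\}\,ds$. We say that $X$ has local time $L$ at $x$ if, as $b\to0$, the measures $L_b$ on $[0,T]$ almost surely converge weakly to $L$, and their total masses converge in mean. Then $L$ is carried by $\{s:X(s)=x\}$ and is observed on $[0,Y)$. For a bounded process $w$, define
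$$(\mathcal Aw)(t)=E\int_0^T w(s+t)\,L(ds).$$
The target is
$$h=\Phi/\Gamma,\qquad \Phi=\mathcal A\lambda,\qquad \Gamma=\mathcal AZ. \tag{1}$$
This is the death rate among individuals at risk whose marker was at $x$ a time $t$ earlier, pooled over landmark times $s$. Under the assumptions of Bagkavos et al. (2025) it equals their $h_x$; see Section A.1.

The assumptions involve $M\ge1$, $D\in(0,1)$, $\beta\in[0,1/2]$ and $\epsilon\in[0,M]$. Put $\gamma=\beta+D/2$, so that $0<\gamma<1$.

**[B1]** (Approximately high-quality marker) We have $0\le\lambda\le MZ$. For some $M$-Lipschitz $\alpha:[0,1]\to[0,M]$, the violation $r=\lambda-\alpha(X)Z$ satisfies
$$\|r\|_*\le\epsilon,\qquad \|r(\cdot+v)-r\|_*\le2\epsilon v^\beta\quad(0<v\le1). \tag{2}$$

**[B2]** (Rough marker) The marker has local time $L$ at $x$, and
$$\Lambda(\xi)=E\Big|\int_0^Te^{i\xi s}L(ds)\Big|^2\le M(1+|\xi|)^{-D}\quad(\xi\in\mathbb R).$$

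**[B3]** The exposure measure $E\int 1\{X(u)\in dz\}Z(u)\,du$ has a density of at least $1/M$ on $[0,1]$, and $\Gamma\ge1/M$ on $\mathcal T$.

**[B4]** For $t\in\mathcal T$ there is a function $q_t$ with $\int_0^1q_t^2\le M$ such that $\mathcal A\{a(X)Z\}(t)=\int_0^1a(z)q_t(z)\,dz$ for all bounded measurable $a$. If $\beta>0$, then also $\|q_t-q_{t'}\|_{L^2[0,1]}\le M|t-t'|^\gamma$.

Let $\mathcal P(\epsilon,\beta,D,M)$ be the resulting class. The case $\epsilon=0$ is a high-quality marker. If $\beta=0$, the second bound in (2) follows from the first. If also $\epsilon=M$, then [B1] says only that $0\le\lambda\le MZ$: take $\alpha=0$ and use $\|\lambda\|_*^2\le ME\{N(T)\}\le M$. The case $\beta=1/2$ allows bounded Lipschitz dependence on time and on unobserved diffusions with bounded coefficients.

Assumption [B2] is a quantitative counterpart of [A6] of Bagkavos et al. (2025), and is verified for two families of markers in Section 5. Assumptions [B3] and [B4] play the roles of their [A3] and [A4]. Neither part of [A2] is assumed.

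The estimator uses three subsamples, each of size at least $\lfloor n/3\rfloor$.

*Step 1.* Divide $[0,1]$ into $n_0=\lceil n^{1/2}\rceil$ equal cells $A_l$. Let $\bar O_l$ and $\bar R_l$ be the means over the first subsample of
$$O_{il}=\int1\{X_i(u)\in A_l\}\,dN_i(u),\qquad R_{il}=\int1\{X_i(u)\in A_l\}Z_i(u)\,du.$$
On $A_l$, set $\hat\alpha=\min(\bar O_l/\bar R_l,M+1)$, with $\hat\alpha=0$ if $\bar R_l=0$.

*Step 2.* Let $\hat\Phi_0(t)$ and $\hat\Gamma(t)$ be the means over the second subsample of
$$\int\hat\alpha\{X_i(s+t)\}Z_i(s+t)L_i(ds),\qquad \int Z_i(s+t)L_i(ds).$$
Their ratio is a histogram and local time version of the two-step forecast of Nielsen (2000) and Bagkavos et al. (2025).

*Step 3.* Let $\mathcal W_j$ be the Haar spaces of $L^2(\mathcal T)$, with orthogonal projections $P_j$. Thus $\mathcal W_0$ consists of the constants. For $j\ge1$, the members of $\mathcal W_j$ are constant on the $2^j$ dyadic subintervals and integrate to zero over each of the $2^{j-1}$ coarser ones. For $\phi\in\mathcal W_j$, extended by zero, put $(\phi*L)(u)=\int\phi(u-s)L(ds)$ and
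$$U_i(\phi)=\int(\phi*L_i)(u)\,[dN_i(u)-\hat\alpha\{X_i(u)\}Z_i(u)\,du].$$
Define $\tilde\theta_j,\check\theta_j\in\mathcal W_j$ by requiring $\langle\phi,\tilde\theta_j\rangle$ and $\langle\phi,\check\theta_j\rangle$ to be the means of $U_i(\phi)$ over the second and third subsamples, respectively. Let $\hat\theta_j$ be the orthogonal projection of $\check\theta_j$ on the span of $\tilde\theta_j$. With $J=\lceil\log_2n\rceil$, set
$$\hat\Phi=\hat\Phi_0+\sum_{j=0}^J\hat\theta_j,\qquad \hat h=\frac{\hat\Phi}{\max(\hat\Gamma,1/M)}\ \text{ truncated to }[0,M]. \tag{3}$$
Of the four class parameters, only $M$ is used.

## 3. Minimax theory

We first give a lower bound that applies to each marker law separately. Let $X$ be a continuous stationary process on $\mathbb R$ with values in $[0,1]$ and local time at $x$. Then $L$ extends to a random measure on $\mathbb R$, jointly stationary with $X$. Assume $f=E\{L[0,1]\}>0$, and define
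$$p(v)=\mathrm{pr}\{X(s)=x\text{ for some }s\in[0,v]\},\qquad m_n=(1+n\epsilon^2)^{1/(1+2\beta)}.$$

Consider the intensities
$$\lambda(u)=\{\alpha_0+\rho(u)\}Z(u),\qquad 3/4\le\alpha_0\le5/4. \tag{4}$$
Here $\rho$ is a continuous process determined by the past of $X$. Each of its paths has Hölder norm of order $\beta$ at most $\epsilon\le1/4$ on $[0,T]$. Any $\beta\ge0$ is allowed, and the norm of order zero is the supremum norm. We use two designs.

*Design I.* The exit time is the minimum of $T$ and an exponential variable of rate 2 independent of $X$. An exit at $u<T$ is a death with probability $\{\alpha_0+\rho(u)\}/2$, and is otherwise a censoring. Moreover, $\rho(u)$ is a fixed functional of $\{X(u-t):0\le t\le T\}$.

*Design II.* Given $X$, the hazard of death is $\alpha_0+\rho(u)$, and there is no censoring before $T$. Here we also assume $E\{L[0,T]^2\}<\infty$.

In Design I the future hazard is the same at all landmark times, so pooling does not change the target. If $X$ is Markov, [A2] holds exactly. Design II shows that the bound does not depend on informative censoring.

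**Theorem 1.** *Let $X$ be as above and $\beta\ge0$. In either design there is $c>0$ such that, for all $n\ge1$ and $0\le\epsilon\le1/4$,*
$$\inf_{\tilde h}\ \sup_{\alpha_0,\rho}E\|\tilde h-h\|^2\ge\frac{c}{n\,p(1/m_n)}.$$
*The estimator may know the law of $X$ and observe the entire marker paths. In particular, $n$ times the minimax risk tends to infinity whenever $n\epsilon^2\to\infty$.*

The upper bound does not need stationarity.

**Theorem 2.** *Under [B1]–[B4], the estimator (3) satisfies, for $n\ge3$,*
$$E\|\hat h-h\|^2\le C\,n^{-1}m_n^{1-D},$$
*where $C$ depends only on $M,D,\beta,T$ and $\delta$.*

Fractional Brownian markers make the two bounds meet.

**Theorem 3.** *Fix $D\in(0,1)$, $\beta\in[0,1/2]$ and a sufficiently large $M$. Uniformly in $n\ge3$ and $\epsilon\in[0,M]$,*
$$\inf_{\tilde h}\ \sup_{\mathcal P(\epsilon,\beta,D,M)}E\|\tilde h-h\|^2\asymp n^{-1}(1+n\epsilon^2)^{(1-D)/(1+2\beta)}.$$

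The main special cases are as follows.

| Violation of [A1] | Minimax risk | Brownian case, $D=1/2$ |
|---|---|---|
| $\epsilon=O(n^{-1/2})$ | $n^{-1}$ | $n^{-1}$ |
| fixed $\epsilon>0$, $\beta=1/2$ | $n^{-(1+D)/2}$ | $n^{-3/4}$ |
| fixed $\epsilon>0$, $\beta=0$ | $n^{-D}$ | $n^{-1/2}$ |

The same estimator attains every row. Protection against arbitrary bounded violations therefore costs nothing in rate when the marker is of high quality.

## 4. Confidence bands

Bagkavos et al. (2025) construct bands of width of order $n^{-1/2}$. The gain over the error $\epsilon$ in Theorem 2 cannot be carried over to such bands when $\beta=0$.

**Proposition 1.** *Consider Design I with $\beta=0$, any $n$ and any $t_0\in\mathcal T$. Every estimator of $h(t_0)$ has worst-case mean absolute error at least $\epsilon$. If an interval covers $h(t_0)$ with probability at least $1-a$ throughout (4), then its length is at least $2\epsilon$ with probability at least $1-2a$, even when $\alpha_0=1$ and $\rho=0$.*

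This is why the loss in Section 3 is integrated over horizons.

## 5. Examples

**Proposition 2.** *(a) Let $X(s)=\mathrm{dist}\{B_0+B(s),2\mathbb Z\}$, where $B$ is fractional Brownian motion on $\mathbb R$ with index $H\in(0,1)$, and $B_0$ is independent of $B$ and uniform on $[0,2]$. Then $X$ is stationary, $f=1$, $p(v)\le Cv^H$, and [B2] holds with $D=1-H$ for large $M$. In Design I, [B3] and [B4] also hold for large $M$.*

*(b) Let $dX=\mu(s)\,ds+\sigma(X)\,dW$, with reflection at 0 and 1. Suppose that $W$ is a Brownian motion, $\sigma$ is positive and continuously differentiable on $[0,1]$, and $\mu$ is bounded and progressively measurable. Then [B2] holds with $D=1/2$ for large $M$.*

For $H=1/2$, the marker in (a) is stationary reflected Brownian motion, which is Markov. In (b), the drift may depend on time, history and unobserved variables.

Roughness cannot be dispensed with. If a marker in Theorem 1 has a finite expected number of visits to $x$ per unit time, then $p(v)\le Cv$. For $\beta=0$, its minimax risk is then at least $c\epsilon^2$ at every sample size.

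Step 3 is also needed. Take $H=1/2$ in Design I, with $\alpha_0=1$ and $\rho(u)=\epsilon\cos\{\pi X(u-t_0)\}$ for some $t_0\in\mathcal T$. The marker is reversible and $\cos(\pi z)$ is an eigenfunction of its generator, so
$$h(t)=1+\epsilon e^{-\pi^2|t-t_0|/2}\cos(\pi x).$$
The population ratio of deaths to exposure at level $z$ is $1+\epsilon e^{-\pi^2t_0/2}\cos(\pi z)$. The population version of the two-step forecast is therefore
$$1+\epsilon e^{-\pi^2(t+t_0)/2}\cos(\pi x).$$
Unless $x=1/2$, this differs from $h$ by order $\epsilon$ at every horizon.

## 6. Conclusion

For the marker classes studied here, the parametric rate survives a violation of high quality exactly when the violation is $O(n^{-1/2})$. Larger violations can be corrected in part, by an amount governed by the marker's visits to the conditioning level. For $\beta>1/2$ we prove only the lower bound. The upper bound uses continuous observation of the marker, while the lower bounds also apply when the marker is measured at discrete visits.

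---

# Supplementary material

## A. Auxiliary lemmas and proofs

Positive constants $c$ and $C$ may change between occurrences. They never depend on $n$ or $\epsilon$.

### A.1. Basic identities

For bounded $\phi$ supported on $\mathcal T$ and a bounded process $w$, Fubini's theorem gives
$$\langle\phi,\mathcal Aw\rangle=E\int w(u)(\phi*L)(u)\,du. \tag{A1}$$

Define $\mathcal A_b$ as $\mathcal A$, with $L_b$ in place of $L$. The function $s\mapsto\int\phi(t)w(s+t)\,dt$ is bounded and continuous, so $\langle\phi,\mathcal A_bw\rangle\to\langle\phi,\mathcal Aw\rangle$. Suppose, as in Bagkavos et al. (2025), that
$$E\{\lambda(s+t)\mid X(s)=z,\ Z(s+t)=1\}=h_z(t)$$
is free of $s$, bounded and continuous in $z$. Then
$$|\mathcal A_b\lambda(t)-h_x(t)\mathcal A_bZ(t)|\le E\{L_b[0,T]\}\sup_{|z-x|\le b}|h_z(t)-h_x(t)|\to0$$
boundedly. Testing with $\phi$ and $\phi h_x$ shows that $\Phi=h_x\Gamma$ almost everywhere. Hence $h=h_x$.

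Since $N$ has at most one jump, $(\int g\,dN)^2=\int g^2\,dN$. Consequently, for a predictable process $g$ and a function $0\le a\le M+1$,
$$E\Big[\int g\,\{dN-a(X)Z\,du\}\Big]^2\le C\|gZ\|_*^2. \tag{A2}$$
For $\phi\in\mathcal W_j$, the process $\phi*L$ is predictable, since its value at $u$ uses $L$ only on $[0,u-\delta]$.

### A.2. Proof of Theorem 1

The function $p$ is nondecreasing and subadditive. It is positive on $(0,\infty)$ because $f>0$. Boundedness of $E\{L_b[0,T]\}$ as $b\to0$ forces $\mathrm{pr}\{X(0)=x\}=0$. By continuity of the paths, $p(v)\to0$ as $v\to0$. The last assertion of the theorem therefore follows from the displayed bound.

We use the following two-point inequality. If $P$ and $P'$ have total variation distance $d$, then any statistic $\tilde\mu$ and real numbers $\mu,\mu'$ satisfy
$$E_P|\tilde\mu-\mu|+E_{P'}|\tilde\mu-\mu'|\ge(1-d)|\mu-\mu'|. \tag{A3}$$

First take $\rho=0$ and $\alpha_0\in\{1,1+c_1n^{-1/2}\}$, so that $h=\alpha_0$. In either design, the Kullback–Leibler divergence between the samples is at most $Cc_1^2$. For small $c_1$, Pinsker's inequality and (A3) show that the minimax risk is at least $c/n$. This proves the theorem when $n\epsilon^2\le1$, since then $m_n\le2$. From now on, let $n\epsilon^2>1$.

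*Construction.* Put $m=\lceil m_n\rceil$, $v=\tau/(m+1)$ and $I_j=[\delta+(j-1)v,\delta+jv)$ for $j=1,\dots,m+1$. For $j\le m$, let $V_j(u)$ indicate that $X(u-t)=x$ for some $t$ in the closure of $I_j$. Set
$$V=\sum_{j\le m}V_j,\qquad \nu=E\{V(0)\}=mp(v),\qquad a_j(u)=\frac{V_j(u)\,1\{V(u)\le K\nu\}}{(K\nu)^{1/2}},$$
where the constant $K$ is chosen below. Then
$$\sum_ja_j(u)^2\le1,\qquad E\{a_j(u)^2\}\le(Km)^{-1}. \tag{A4}$$

Let $\psi$ be a smooth probability density supported in $(0,1)$, and let $\psi_v=v^{-1}\psi(\cdot/v)$. For $\omega\in\{-1,1\}^m$, define
$$\rho_\omega(u)=\eta\int\psi_v(y)\sin\Big\{\sum_j\omega_ja_j(u-y)\Big\}dy,\qquad \eta=c_0\epsilon m^{-\beta}.$$
This is a fixed functional of the marker on $[u-T+\delta,u-\delta]$. Its $k$th derivative is bounded by $C_k\eta m^k$. By interpolation, its Hölder norm of order $\beta$ is at most $Cc_0\epsilon$, so it is admissible for small $c_0\le1$. The definition of $m$ gives
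$$cm\le n\eta^2\le m. \tag{A5}$$
Take $\alpha_0=1$, and consider Design I first.

*Separation of the targets.* For fixed $t$, the signed measure $E\{\rho_\omega(s+t)L(ds)\}$ is translation invariant. Write it as $fg_\omega(t)\,ds$. Since $Z$ is independent of $X$, the target is $h=1+g_\omega$.

Let $I_j^+=I_j\cup I_{j+1}$ and $\mu_j(\omega)=\int_{I_j^+}g_\omega$. Integrate
$$fg_\omega(t)=E\int1(0\le s+t\le1)\rho_\omega(s+t)L(ds)$$
over $I_j^+$ and substitute $u=s+t$. Using stationarity twice, and writing $a_k=a_k(0)$, we get
$$f\mu_j(\omega)=E\{\rho_\omega(0)L(-I_j^+)\}=\eta E\Big\{\ell_j\sin\Big(\sum_k\omega_ka_k\Big)\Big\},\qquad \ell_j=\int\psi_v(y)L(y-I_j^+)\,dy.$$
For $0<y<v$, the set $y-I_j^+$ contains $-I_j$. Hence $\ell_j\ge L(-I_j)$.

Write ave for the uniform average over $\omega$. By (A4), $0\le a_j\le1$ and $\prod_k\cos a_k\ge1-\sum_ka_k^2/2\ge1/2$. Therefore
$$\operatorname{ave}\ \omega_j\sin\Big(\sum_k\omega_ka_k\Big)=\sin a_j\prod_{k\ne j}\cos a_k\ge a_j/3.$$
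Since $L(-I_j)>0$ implies $V_j(0)=1$, it follows that
$$\sum_j\operatorname{ave}\ \omega_j\mu_j(\omega)\ge\frac{\eta}{3f(K\nu)^{1/2}}\,E\Big[1\{V(0)\le K\nu\}\sum_{j\le m}L(-I_j)\Big].$$

Without the indicator, the expectation is $fmv\ge f\tau/2$. The excluded event has probability at most $1/K$. Also, $\sum_jL(-I_j)$ is bounded by the fixed integrable variable $L(-\mathcal T)$. For all sufficiently large $K$, independently of $m$, the excluded event thus contributes at most $f\tau/4$. We obtain
$$\sum_j\operatorname{ave}\ \omega_j\mu_j(\omega)\ge\frac{\eta\tau}{12(K\nu)^{1/2}}. \tag{A6}$$

*Closeness of the laws.* Let $\omega'$ differ from $\omega$ only in coordinate $j$. Jensen's inequality, (A4) and (A5) give
$$E\{\rho_\omega(u)-\rho_{\omega'}(u)\}^2\le4\eta^2/(Km)\le4/(Kn). \tag{A7}$$
The law of $(X,Y)$ is free of $\omega$. Given $X$ and $Y=u<T$, the death indicator is Bernoulli with parameter $\{1+\rho_\omega(u)\}/2\in[1/4,3/4]$. Bounding the Kullback–Leibler divergence by the chi-squared divergence, we find that the divergence between the two samples is at most $C/K$. Fix $K$ so large that (A6) holds and the total variation distance is at most $1/2$.

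*The risk bound.* For an estimator $\tilde g$, put $\tilde\mu_j=\int_{I_j^+}\tilde g$. Apply (A3) to each pair $\omega,\omega'$, and use
$$|\mu_j(\omega)-\mu_j(\omega')|\ge\omega_j\mu_j(\omega)+\omega_j'\mu_j(\omega').$$
Averaging gives $\operatorname{ave}E_\omega|\tilde\mu_j-\mu_j(\omega)|\ge\frac12\operatorname{ave}\omega_j\mu_j(\omega)$. Each horizon belongs to at most two of the sets $I_j^+$, so (A6) yields
$$\operatorname{ave}E_\omega\int_{\mathcal T}|\tilde g-g_\omega|\ge c\eta\nu^{-1/2}.$$
By the Cauchy–Schwarz inequality and (A5),
$$\max_\omega E_\omega\|\tilde g-g_\omega\|^2\ge\frac{c\eta^2}{mp(v)}\ge\frac{c}{np(v)}\ge\frac{c}{np(1/m_n)}. \tag{A8}$$
The last step uses $v\le\tau/m_n$ and subadditivity. This settles Design I.

*Design II.* Given $X$, let the death time have density $e^{-u}\{1+\rho_\omega(u)\}$ on $[0,T]$. Its survival function is
$$S_\omega(u)=e^{-u}-\int_0^ue^{-y}\rho_\omega(y)\,dy,$$
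which is at least $e^{-T}/2$ for small $c_0$. Its hazard is
$$1+S_\omega(u)^{-1}\Big\{e^{-u}\rho_\omega(u)+\int_0^ue^{-y}\rho_\omega(y)\,dy\Big\}.$$
The Hölder norm of $1/S_\omega$ is bounded, and that of the term in braces is at most $Cc_0\epsilon$. For small $c_0$, this hazard therefore has the form (4).

Given $X$, the chi-squared divergence between neighbouring laws, including the atom for survival to $T$, is at most $C\int_0^T(\rho_\omega-\rho_{\omega'})^2$. By (A7), the bound (A8) holds in this experiment too, after enlarging $K$.

Here $\Phi=\Gamma_0(1+g_\omega)$, where $\Gamma_0(t)=f\int_0^{T-t}e^{-(s+t)}ds$ is bounded below on $\mathcal T$. Take any estimator $\tilde h$, which we may truncate to $[0,2]$. Let $\tilde\Gamma(t)$ be the sample mean of $\int Z_i(s+t)L_i(ds)$, and put $\tilde g=\tilde h\tilde\Gamma/\Gamma_0-1$. Since
$$\tilde h\tilde\Gamma-\Phi=(\tilde h-h)\Gamma+\tilde h(\tilde\Gamma-\Gamma),$$
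we have $E\|\tilde g-g_\omega\|^2\le CE\|\tilde h-h\|^2+C/n$. The worst-case risk of $\tilde h$ is at least $c/n$, so the last term can be absorbed in it. Now (A8) completes the proof. □

### A.3. Preliminary results for the proof of Theorem 2

The first lemma shows that averaging over the visits to $x$ reduces both the noise and the signal at high frequencies.

**Lemma A1.** *Assume [B2]. For $\phi\in\mathcal W_j$,*
$$\|\phi*L\|_*^2\le C2^{-jD}\|\phi\|^2. \tag{A9}$$
*If a bounded process $r$ vanishes outside $[0,T]$ and satisfies (2), then*
$$\|P_j\mathcal Ar\|\le C\epsilon2^{-j\gamma}. \tag{A10}$$

*Proof.* Let $\mathsf F$ denote the Fourier transform. Put $\Xi_0=\{|\xi|<1\}$ and $\Xi_k=\{2^{k-1}\le|\xi|<2^k\}$ for $k\ge1$.

For $j\ge1$, the primitive $\Psi(t)=\int_{-\infty}^t\phi$ vanishes outside $\mathcal T$ and at the endpoints of the dyadic intervals of length $\tau2^{1-j}$. Hence $\|\Psi\|\le\tau2^{1-j}\|\phi\|$. Since $|\mathsf F\phi|=|\xi|\,|\mathsf F\Psi|$, Plancherel's theorem and [B2] give
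$$\int_{\Xi_k}|\mathsf F\phi|^2\Lambda\le C2^{-kD}\min(1,4^{k-j})\|\phi\|^2. \tag{A11}$$
For $j=0$ the minimum is one, and (A11) is immediate. Summing over $k$ proves (A9).

For $k\ge1$, the quantity $|\exp(i\xi2^{-k})-1|$ is bounded below on $\Xi_k$. Applying (2) with $v=2^{-k}$ gives
$$E\int_{\Xi_k}|\mathsf Fr|^2\le C\epsilon^24^{-k\beta}.$$
For $k=0$, this follows from $\|r\|_*\le\epsilon$. Now use (A1), Plancherel's theorem, and the Cauchy–Schwarz inequality on the product of the probability space and $\Xi_k$. With (A11), this gives
$$|\langle\phi,\mathcal Ar\rangle|\le C\epsilon\|\phi\|\sum_{k\ge0}2^{-k\gamma}\min(1,2^{k-j})\le C\epsilon2^{-j\gamma}\|\phi\|,$$
because $0<\gamma<1$. This proves (A10). No independence between $r$ and $L$ has been used. □

The second lemma controls Step 1 when [A1] fails. Let $e_l=E(R_{il})$, and let $\bar\alpha$ equal $\bar\alpha_l=E(O_{il})/e_l\in[0,M]$ on $A_l$. Put $\epsilon_n^2=\epsilon^2+1/n$.

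**Lemma A2.** *Under [B1], [B3] and [B4],*
$$\|(\alpha-\bar\alpha)(X)Z\|_*\le C\epsilon_n,\qquad \sup_{t\in\mathcal T}E\Big\{\int_0^1(\hat\alpha-\bar\alpha)q_t\Big\}^2\le C/n.$$

*Proof.* Let $\Pi$ be the orthogonal projection, for the norm $\|\cdot\|_*$, on the span of the processes $1(X\in A_l)Z$. Then $\bar\alpha(X)Z=\Pi\lambda=\Pi\{\alpha(X)Z\}+\Pi r$. The first norm is therefore at most $MT^{1/2}/n_0+\epsilon$.

Define $F_l=(\bar O_l-\bar\alpha_l\bar R_l)/e_l$ and $G_l=(\bar R_l-e_l)/e_l$. Each numerator is a mean of bounded, centred, independent variables with variance at most $Ce_l$. By [B3], $e_l\ge1/(Mn_0)$. Hence
$$E(F_l^4+G_l^4)\le C\{(ne_l)^{-2}+(ne_l)^{-3}\}\le C/n.$$

Write $\hat\alpha-\bar\alpha=F_l+d_l$ on $A_l$. If $|F_l|,|G_l|\le1/2$, the truncation is inactive and $\hat\alpha-\bar\alpha=F_l/(1+G_l)$, so $|d_l|\le2|F_lG_l|$. Otherwise, $F_l^2+G_l^2>1/4$ and $|d_l|\le M+1+|F_l|$. In both cases $|d_l|\le C(F_l^2+G_l^2)$, and thus $E(d_l^2)\le C/n$.

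Fix $t$ and let $Q_l=\int_{A_l}q_t\ge0$. Since $\sum_lQ_l\le M^{1/2}$, Minkowski's inequality gives $E(\sum_lQ_ld_l)^2\le C/n$. The sum $\sum_lQ_lF_l$ is a mean of independent centred copies of $\int g\{dN-\bar\alpha(X)Z\,du\}$, where $g=\sum_l(Q_l/e_l)1(X\in A_l)$. By (A2), its variance is at most
$$\frac Cn\sum_l\frac{Q_l^2}{e_l}\le\frac{Cn_0}{n}\sum_lQ_l^2\le\frac Cn\int_0^1q_t^2\le\frac Cn.\qquad\square$$

### A.4. Proof of Theorem 2

Put $\Phi_0(t)=\int_0^1\hat\alpha q_t$ and $\theta=\Phi-\Phi_0$. Given the first subsample, $\hat\Phi_0$ and $\hat\Gamma$ are unbiased for $\Phi_0$ and $\Gamma$. Since $E\{L[0,T]^2\}=\Lambda(0)\le M$,
$$E\|\hat\Phi_0-\Phi_0\|^2+E\|\hat\Gamma-\Gamma\|^2\le C/n. \tag{A12}$$

*Size of the correction.* Write $\theta=\theta^{(1)}+\theta^{(2)}$, where
$$\theta^{(1)}(t)=\mathcal Ar(t)+\int_0^1(\alpha-\bar\alpha)q_t,\qquad \theta^{(2)}(t)=\int_0^1(\bar\alpha-\hat\alpha)q_t.$$
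We claim that
$$\|P_j\theta^{(1)}\|\le C\epsilon_n2^{-j\gamma},\qquad E\|\theta^{(2)}\|^2\le C/n. \tag{A13}$$
The second bound follows from Lemma A2, and (A10) handles $\mathcal Ar$. It remains to treat $\int(\alpha-\bar\alpha)q_t$.

If $\beta=0$, apply (A10) to the process $(\alpha-\bar\alpha)(X)Z$, whose norm is at most $C\epsilon_n$. If $\beta>0$, then [B3] and Lemma A2 give $\|\alpha-\bar\alpha\|_{L^2[0,1]}\le C\epsilon_n$. By [B4], the function $t\mapsto\int(\alpha-\bar\alpha)q_t$ has Hölder norm of order $\gamma$ at most $C\epsilon_n$. For $j\ge1$, it is within $C\epsilon_n2^{-j\gamma}$ of a step function orthogonal to $\mathcal W_j$, and for $j=0$ its supremum norm suffices. This proves (A13).

*Error in one Haar space.* Given the first subsample, (A1) shows that $U_i(\phi)$ has mean $\langle\phi,\theta\rangle$ for $i$ in either of the other subsamples. By (A2) and (A9), its variance is at most $C2^{-jD}\|\phi\|^2$ for $\phi\in\mathcal W_j$. Summing over an orthonormal basis of $\mathcal W_j$ gives
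$$E\|\tilde\theta_j-P_j\theta\|^2\le C2^{j(1-D)}/n.$$

Let $\phi_j=\tilde\theta_j/\|\tilde\theta_j\|$, with $\phi_j=0$ if $\tilde\theta_j=0$. By Pythagoras' theorem,
$$\|\hat\theta_j-P_j\theta\|^2=\mathrm{dist}^2(P_j\theta,\mathbb R\tilde\theta_j)+\langle\phi_j,\check\theta_j-P_j\theta\rangle^2.$$
The set $\mathbb R\tilde\theta_j$ contains both $0$ and $\tilde\theta_j$. Given the first two subsamples, the last term has mean at most $C2^{-jD}/n$. Therefore
$$E\|\hat\theta_j-P_j\theta\|^2\le\min\big\{E\|P_j\theta\|^2,\ C2^{j(1-D)}/n\big\}+C2^{-jD}/n. \tag{A14}$$

*Summation.* Let $0\le j_0\le J$. In (A14), use the second member of the minimum for $j\le j_0$ and the first for $j>j_0$. Add the omitted spaces $j>J$, and apply (A12) and (A13). This gives
$$E\|\hat\Phi-\Phi\|^2\le C\big\{2^{j_0(1-D)}/n+\epsilon_n^22^{-j_0(2\beta+D)}\big\}.$$
Since $1\le m_n\le(1+M^2)n$, we can choose $j_0\le J$ with $cm_n\le2^{j_0}\le m_n$. Because $n\epsilon_n^2=m_n^{1+2\beta}$, both terms are at most $Cm_n^{1-D}/n$.

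Finally, $0\le h\le M$ and $\Gamma\ge1/M$ imply
$$|\hat h-h|\le M|\hat\Phi-\Phi|+M^2|\hat\Gamma-\Gamma|,$$
and the theorem follows. □

### A.5. Proof of Proposition 1

Take $\alpha_0=1$ and
$$\rho_\pm(u)=\pm\epsilon\max\{0,\,1-|X(u-t_0)-x|/b\}.$$
The corresponding targets are continuous in $t$, by dominated convergence. Since $L$ is carried by $\{X=x\}$, their values at $t_0$ are $1\pm\epsilon$ for every $b>0$.

The Kullback–Leibler divergence of either sample law from the law with $\rho=0$ is at most $Cn\,\mathrm{pr}\{|X(0)-x|\le b\}$, which tends to zero with $b$. Inequality (A3) gives the first assertion. For the second, let $b\to0$ in the coverage requirement. Under $\rho=0$, the interval must then contain each of $1+\epsilon$ and $1-\epsilon$ with probability at least $1-a$. □

### A.6. Proof of Proposition 2

(a) For every $s$, the variable $B_0+B(s)$ modulo 2 is uniform and independent of $B$. Since $B$ has stationary increments, $X$ is stationary, with uniform marginals. The folding map is 1-Lipschitz, so
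$$p(v)\le\mathrm{pr}\Big\{|X(0)-x|\le\sup_{[0,v]}|B|\Big\}\le2E\sup_{[0,v]}|B|=Cv^H.$$

Fractional Brownian motion has an occupation density that is jointly continuous in time and level (Berman, 1973; Geman & Horowitz, 1980). On $[0,T]$, the path of $B_0+B$ is bounded, so only finitely many preimages of $x$ are relevant. Hence $L_b$ converges weakly almost surely.

For small $b$, extend $(2b)^{-1}1(|z-x|\le b)$ from $[0,1]$ to an even function of period 2. Its Fourier coefficients $c_{k,b}$ are real and bounded by one, and they tend to $\cos(\pi kx)$. Averaging over $B_0$ and then over $B$ gives
$$E\Big|\int_0^Te^{i\xi s}L_b(ds)\Big|^2=2\int_0^T(T-v)\kappa_b(v)\cos(\xi v)\,dv,\qquad \kappa_b(v)=\sum_{k\in\mathbb Z}c_{k,b}^2e^{-\pi^2k^2v^{2H}/2}.$$

The function $\kappa_b$ is nonnegative, nonincreasing and at most $1+Cv^{-H}$. After the first zero of the cosine, each negative half-period of the integrand outweighs the following positive one. The right side is therefore at most
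$$2T\int_0^{\min\{T,\pi/(2|\xi|)\}}\kappa_b(v)\,dv\le C(1+|\xi|)^{H-1}.$$
Taking $\xi=0$ shows that the total masses are uniformly integrable. They converge in mean, and $f=1$. Fatou's lemma gives [B2].

In Design I, the exposure density is $(1-e^{-2T})/2$, and $\Gamma(t)=\int_0^{T-t}e^{-2(s+t)}ds$. This gives [B3]. Evaluating $\mathcal A_b\{\cos(\pi kX)Z\}(t)$ by the same Fourier expansion and letting $b\to0$ identifies
$$q_t(z)=\Gamma(t)\sum_{k\in\mathbb Z}e^{-\pi^2k^2t^{2H}/2}\cos(\pi kx)\cos(\pi kz).$$
This function is smooth on $\mathcal T\times[0,1]$, which gives [B4].

(b) The transformation $z\mapsto\int_0^z1/\sigma$ produces a reflected process with unit diffusion coefficient and bounded drift, and changes local time by a constant factor. We may thus assume $\sigma=1$ on a compact interval. The occupation density $L^y$ is jointly continuous at interior levels, since the finite variation part of $X$ does not charge these levels (Revuz & Yor, 1999, Theorem VI.1.7).

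Apply the Itô–Tanaka formula to $|z-y|$ multiplied by a smooth cutoff that equals one near $y$ and vanishes near the endpoints. This expresses $L^y[0,T]$ as a bounded term plus a Brownian integral with bounded integrand. Thus $E\{L^y[0,T]^2\}$ is bounded on compact sets of interior levels. It follows that $L=L^x$ is a local time in our sense, and that $\Lambda$ is bounded.

For $|\xi|\ge1$, choose $\zeta$ with $\zeta^2=-2i\xi$ and $\mathrm{Re}\,\zeta=|\xi|^{1/2}$. Let $F(z)=\chi(z)e^{-\zeta|z-x|}$, where $\chi$ is a fixed smooth cutoff equal to one near $x$ and zero near the endpoints. In the sense of distributions, $F''/2+i\xi F$ is $-\zeta$ times the unit mass at $x$, plus a function bounded uniformly in $\xi$. The Itô–Tanaka formula for $e^{i\xi s}F\{X(s)\}$ gives
$$\zeta\int_0^Te^{i\xi s}L(ds)=\int_0^Te^{i\xi s}F'\{X(s)\}\{dW(s)+\mu(s)\,ds\}+O(1),$$
with a deterministic bound on the remainder. By the occupation formula,
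$$E\int_0^T|F'\{X(s)\}|^2ds\le C\int|F'(z)|^2dz\le C|\zeta|.$$
Hence $\Lambda(\xi)\le C/|\zeta|\le C|\xi|^{-1/2}$. □

### A.7. Proof of Theorem 3

Theorem 2 gives the upper bound. For the lower bound, use Design I with the marker of Proposition 2(a), $H=1-D$, and $\epsilon'=\min(\epsilon,1/4)$ in place of $\epsilon$. Assumptions [B2]–[B4] hold for large $M$.

For [B1], take $\alpha=\alpha_0$ and $r=\rho Z$. Since $E(Y)\le1/2$, we have $\|r\|_*\le\epsilon'$. The difference $|r(u+v)-r(u)|$ is at most $2\epsilon'v^\beta$ where $Z(u)=Z(u+v)=1$. Elsewhere it is at most $\epsilon'$, and it is nonzero on a set of length at most $2v$. For $v\le1$ and $\beta\le1/2$, this gives
$$\|r(\cdot+v)-r\|_*^2\le2\epsilon'^2v^{2\beta}+2\epsilon'^2v\le4\epsilon^2v^{2\beta}.$$
The family (4) therefore lies in $\mathcal P(\epsilon,\beta,D,M)$.

Theorem 1 and $p(v)\le Cv^{1-D}$ now bound the minimax risk below by
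$$cn^{-1}(1+n\epsilon'^2)^{(1-D)/(1+2\beta)}.$$
Since $\epsilon'\ge\epsilon/(4M)$, this is the required order. □
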